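# A Short Proof of Strong Convergence for a Viscosity Method for Generalized Equilibrium Problems and Finitely Many Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Inprasit's strong convergence theorem for a viscosity method with $S$-mappings in a real Hilbert space. The method finds a common fixed point of finitely many nonexpansive mappings that also solves a monotone generalized equilibrium problem, provided such a point exists. We keep the uniform bounds on the step sizes and the main averaging weights, and the assumption that the viscosity parameters tend to zero and have divergent sum. All conditions comparing consecutive parameters are dropped. The main tool is an estimate for the diameter of the points computed within one iteration.

**Keywords:** Viscosity method; Generalized equilibrium problem; Nonexpansive mapping; $S$-mapping.

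**Mathematics Subject Classification:** 47H09; 47H10; 47J25.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The mappings $T_1,\dots,T_N:C\to C$ are *nonexpansive*, that is, $1$-Lipschitz, and $\operatorname{Fix}(T_j)$ is the fixed point set of $T_j$. The mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone* for some $\alpha>0$:
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C).$$
In particular, $A$ is monotone and Lipschitz. For a bifunction $F:C\times C\to\mathbb R$, put
$$EP=\{w\in C: F(w,y)+\langle Aw,y-w\rangle\ge0\ \text{ for all }y\in C\},\qquad \Omega=EP\cap\bigcap_{j=1}^N\operatorname{Fix}(T_j).$$

In 2007, Takahashi and Takahashi [15] used Moudafi's viscosity method [13] to approximate a point of $\Omega$ when $N=1$ and $A=0$. In 2008, they allowed a general $A$ in a scheme with a fixed anchor [16]. In 2009, Kangtunyakarn and Suantai [11] combined several mappings into the *$S$-mapping* $S_n=U_{n,N}$, where
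$$U_{n,0}=I,\qquad U_{n,j}=\alpha_1^{n,j}T_jU_{n,j-1}+\alpha_2^{n,j}U_{n,j-1}+\alpha_3^{n,j}I\quad(1\le j\le N),\tag{1.1}$$
and each triple of weights is nonnegative with sum $1$. In 2010, Inprasit [10, Theorem 3.1] gave a strong convergence theorem for sequences in $C$ satisfying
$$\begin{cases}F(z_n,y)+\langle Ax_n,y-z_n\rangle+\dfrac1{\lambda_n}\langle y-z_n,z_n-x_n\rangle\ge0\quad(y\in C),\\[2mm] x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)S_nz_n,\end{cases}\tag{1.2}$$
where $f$ is a contraction. That proof compares consecutive iterations to obtain $x_{n+1}-x_n\to0$, and then treats the residuals one by one. (The comparison invokes a lemma requiring summable errors, although the hypotheses do not force $\beta_{n+1}-\beta_n\to0$.)

I know of no later proof written for this particular theorem. For the scheme of [16], Zhang and Wang [18] removed one hypothesis. The shortest route to (1.2) that I know in the literature uses the theorems of Aoyama and Kohsaka [1] or Aoyama and Toyoda [2] on strongly (quasi)nonexpansive sequences. On that route one first expresses $z_n$ through the resolvent of $F$ [8]. One then verifies two asymptotic properties of the composite mappings: strong (quasi)nonexpansiveness, and a condition on their approximate fixed points. The general theorem must also be proved. In [2] this takes the lemmas of Maingé [12] and Xu [17], two passes through the limiting argument, and a transfer from a fixed anchor to a contraction.

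The proof below uses no resolvent, no theory of sequences of mappings and no case distinction. One inequality for $z_n$ gives both descent and membership of weak limits in $EP$. One induction handles all $N$ mappings together with the weight $\beta_n$. One weak limit finishes the proof.

Several ingredients are known. Lemma 2.1 joins Minty's argument, as used in [6], to the half-space description of a fixed point set [4]. Lemma 2.2 is the equilibrium analogue of the proximal gradient inequality [5, Lemma 2.3]. Descent estimates in terms of individual residuals are familiar for products and averages of operators [7], and Barros, Guigues, Behling and Santos [3] base a Halpern analysis in $\mathbb R^n$ on such an estimate. The closing argument is Xu's lemma with the negative residual kept inside the error term. I recall this device from the literature on Halpern-type methods and claim no novelty for it; compare [9, 14]. The contribution here is the diameter estimate of Lemma 2.3 and the direct proof it permits.

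## 2 Preliminaries

We use Banach's contraction principle and the following textbook facts. Bounded sequences in $C$ have subsequences converging weakly in $C$. Convex lower semicontinuous functions on $C$ are weakly lower semicontinuous. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and $p=P_Du$ if and only if $p\in D$ and $\langle u-p,w-p\rangle\le0$ for all $w\in D$.

The standing assumptions on $F$ are these, for all $x,y,z\in C$:

- **(A1)** $F(x,x)=0$;
- **(A2)** $F(x,y)+F(y,x)\le0$;
- **(A3)** $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- **(A4)** $F(x,\cdot)$ is convex and lower semicontinuous.

For $y,w\in C$, define
$$G_0(y,w)=F(y,w)+\langle Ay,w-y\rangle,\qquad G_j(y,w)=\|T_jy-w\|^2-\|y-w\|^2\quad(1\le j\le N).$$
Each of these is convex and lower semicontinuous in $w$; for $j\ge1$ it is continuous and affine in $w$. Note that $w\in EP$ means $G_0(w,\cdot)\ge0$.

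**Lemma 2.1.** *A point $w\in C$ belongs to $\Omega$ if and only if $G_j(y,w)\le0$ for all $y\in C$ and $0\le j\le N$. In particular, $\Omega$ is closed and convex.*

*Proof.* If $w\in\Omega$, then monotonicity of $F$ and $A$ gives $G_0(y,w)\le-G_0(w,y)\le0$, and nonexpansiveness gives the other inequalities.

Conversely, for $j\ge1$ the inequality $G_j(w,w)\le0$ says that $T_jw=w$. For $y\in C$ and $0<t<1$, put $y_t=ty+(1-t)w$. Then
$$0=G_0(y_t,y_t)\le tG_0(y_t,y)+(1-t)G_0(y_t,w)\le tG_0(y_t,y).$$
Divide by $t$ and let $t\downarrow0$. By (A3) and continuity of $A$, we get $G_0(w,y)\ge0$. ∎

**Lemma 2.2.** *Suppose that $\lambda_n>0$ and that $x_n,z_n\in C$ satisfy the first line of (1.2). Then, for every $y\in C$,*
$$2\lambda_nG_0(y,z_n)\le\|x_n-y\|^2-\|z_n-y\|^2-\Big(1-\frac{\lambda_n}{2\alpha}\Big)\|x_n-z_n\|^2.\tag{2.1}$$

*Proof.* Omit the index $n$. By (A2) and (1.2),
$$G_0(y,z)\le\langle Ax-Ay,y-z\rangle+\frac1\lambda\langle y-z,z-x\rangle .$$
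Writing $y-z=(y-x)+(x-z)$ gives
$$\langle Ax-Ay,y-z\rangle\le-\alpha\|Ax-Ay\|^2+\|Ax-Ay\|\,\|x-z\|\le\frac{\|x-z\|^2}{4\alpha}.$$
Now use $2\langle y-z,z-x\rangle=\|x-y\|^2-\|z-y\|^2-\|x-z\|^2$. ∎

The next lemma says that if a chain of averages makes little progress towards a common fixed point, then all the points involved are close together. We write $\operatorname{co}$ for the convex hull.

**Lemma 2.3.** *Let $p\in\bigcap_j\operatorname{Fix}(T_j)$ and $\eta>0$. Suppose that $x,u_0,\dots,u_N\in C$ satisfy*
$$\|u_0-p\|^2\le\|x-p\|^2-\eta\|x-u_0\|^2\tag{2.2}$$
*and, for $1\le j\le N$,*
$$u_j=t_jT_ju_{j-1}+(1-t_j)v_j,\qquad \eta\le t_j\le1-\eta,\qquad v_j\in\operatorname{co}\{x,u_0,\dots,u_{j-1}\}.\tag{2.3}$$
*Let $K_j=\operatorname{co}\{x,u_0,T_1u_0,\dots,T_ju_{j-1}\}$ and $\delta_j=\operatorname{diam}K_j$. Then, for $0\le j\le N$, we have $u_j\in K_j$ and*
$$\|x-p\|^2-\|u_j-p\|^2\ge(\eta/2)^{j+1}\delta_j^2.\tag{2.4}$$

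*Proof.* Let $B$ be the closed ball with centre $p$ and radius $r=\|x-p\|$. We prove (2.4) and $u_j\in K_j\subset B$ by induction. For $j=0$ they follow from (2.2).

Let $j\ge1$. The sets $K_i$ increase, so $v_j\in K_{j-1}\subset B$. Also $\|T_ju_{j-1}-p\|\le\|u_{j-1}-p\|\le r$. Hence $u_j\in K_j\subset B$.

Put $s=\|T_ju_{j-1}-v_j\|$. The set $K_j$ is the convex hull of $K_{j-1}$ and one point within distance $s$ of $K_{j-1}$, so $\delta_j\le\delta_{j-1}+s$. Expanding the square of the convex combination (2.3), we obtain
$$\begin{aligned}r^2-\|u_j-p\|^2&=t_j\big(r^2-\|T_ju_{j-1}-p\|^2\big)+(1-t_j)\big(r^2-\|v_j-p\|^2\big)+t_j(1-t_j)s^2\\&\ge\eta\big(r^2-\|u_{j-1}-p\|^2\big)+\eta^2s^2\\&\ge\eta(\eta/2)^j(\delta_{j-1}^2+s^2)\ \ge\ (\eta/2)^{j+1}\delta_j^2.\qquad∎\end{aligned}$$

## 3 Main Results

**Theorem 3.1.** *Let $F$ satisfy (A1)–(A4), let $A:C\to H$ be $\alpha$-inverse strongly monotone, and let $T_1,\dots,T_N:C\to C$ be nonexpansive, with $\Omega\ne\emptyset$. Let $f:C\to H$ be a contraction with constant $k\in[0,1)$, and let $S_n$ be given by (1.1). Suppose that $\{x_n\},\{z_n\}\subset C$ satisfy (1.2), where*

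*(i) $0<a\le\lambda_n\le b<2\alpha$ and $0<c\le\beta_n\le d<1$;*

*(ii) $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

*(iii) for some $\theta>0$ and all $n$, we have $\theta\le\alpha_1^{n,j}\le1-\theta$ for $j<N$, and $\theta\le\alpha_1^{n,N}$.*

*Then $\{x_n\}$ and $\{z_n\}$ converge strongly to the unique point $p$ with $p=P_\Omega f(p)$.*

*Proof.* By Lemma 2.1, $P_\Omega f$ is a contraction of the closed set $\Omega$ into itself, so $p$ exists and is unique. With $q=f(p)-p$, we have
$$\langle q,w-p\rangle\le0\qquad(w\in\Omega).\tag{3.1}$$
Discarding finitely many terms, assume that $\alpha_n\le(1-d)/2$. Put $\gamma_n=\beta_n/(1-\alpha_n)$. Then $(1-d)/2\le1-\gamma_n\le1-c$, and
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,\qquad\text{where }\ y_n=\gamma_nx_n+(1-\gamma_n)S_nz_n .$$

**Step 1: one iteration.** We apply Lemma 2.3 with $\eta=\min\{c,\ \theta(1-d)/2,\ 1-b/(2\alpha)\}$ and
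$$x=x_n,\qquad u_j=U_{n,j}z_n\quad(0\le j<N),\qquad u_N=y_n.$$
Since $G_0(p,z_n)\ge0$, inequality (2.1) with $y=p$ gives (2.2). Condition (2.3) holds with $t_j=\alpha_1^{n,j}$ for $j<N$ and $t_N=(1-\gamma_n)\alpha_1^{n,N}$. Indeed, these numbers lie in $[\eta,1-\eta]$, and the other terms of $u_j$ are nonnegative multiples of $x_n$, $z_n$ and $u_{j-1}$ with total weight $1-t_j$.

Write $\rho_n$ for the resulting diameter $\delta_N$, and let $\mu=(\eta/2)^{N+1}$. Then
$$\|y_n-p\|^2\le\|x_n-p\|^2-\mu\rho_n^2.\tag{3.2}$$
The points $x_n,y_n,z_n,u_{j-1},T_ju_{j-1}$ all lie in $K_N$, and $\|T_jz_n-T_ju_{j-1}\|\le\|z_n-u_{j-1}\|$. Hence
$$\|x_n-z_n\|\le\rho_n,\qquad\|y_n-z_n\|\le\rho_n,\qquad\|T_jz_n-z_n\|\le2\rho_n.\tag{3.3}$$

**Step 2: the recursion.** We have
$$x_{n+1}-p-\alpha_nq=\alpha_n\big(f(x_n)-f(p)\big)+(1-\alpha_n)(y_n-p).\tag{3.4}$$
Taking norms and using (3.2) gives
$$\|x_{n+1}-p\|\le\big(1-(1-k)\alpha_n\big)\|x_n-p\|+\alpha_n\|q\|\le\max\Big\{\|x_n-p\|,\frac{\|q\|}{1-k}\Big\}.$$
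So $\{x_n\}$ is bounded, and therefore so are $\{y_n\}$, $\{z_n\}$ and $\{f(x_n)\}$.

Put $e_n=\|x_n-p\|^2$ and $\sigma=1-k^2$. The squared norm of the left side of (3.4) is at least $e_{n+1}-2\alpha_n\langle q,x_{n+1}-p\rangle$. By convexity and (3.2), that of the right side is at most $\alpha_nk^2e_n+(1-\alpha_n)(e_n-\mu\rho_n^2)$. Since $1-\alpha_n\ge1/2$,
$$e_{n+1}\le(1-\sigma\alpha_n)e_n+E_n,\qquad\text{where }\ E_n=2\alpha_n\langle q,x_{n+1}-p\rangle-\tfrac\mu2\rho_n^2.\tag{3.5}$$

**Step 3: the limit.** Fix $\varepsilon>0$. We claim that $E_n\le\sigma\alpha_n\varepsilon$ for all large $n$. Otherwise, along a subsequence,
$$0\le\tfrac\mu2\rho_n^2<\alpha_n\big(2\langle q,x_{n+1}-p\rangle-\sigma\varepsilon\big).$$
Along this subsequence, $\rho_n\to0$ and $\langle q,x_{n+1}-p\rangle>\sigma\varepsilon/2$. Refining it, we may also assume that $z_n\rightharpoonup w\in C$.

For each $y\in C$, (2.1) and (3.3) give
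$$2\lambda_nG_0(y,z_n)\le\|x_n-y\|^2-\|z_n-y\|^2\to0,\qquad\|T_jy-z_n\|\le\|y-z_n\|+2\rho_n .$$
Since $\lambda_n\ge a$ and $\{z_n\}$ is bounded, $\limsup G_j(y,z_n)\le0$ along the subsequence for $0\le j\le N$. Weak lower semicontinuity and Lemma 2.1 show that $w\in\Omega$. But along the same subsequence,
$$x_{n+1}-z_n=\alpha_n\big(f(x_n)-y_n\big)+(y_n-z_n)\to0.$$
Thus $\langle q,w-p\rangle\ge\sigma\varepsilon/2$, contradicting (3.1). This proves the claim.

Now (3.5) yields $e_{n+1}-\varepsilon\le(1-\sigma\alpha_n)(e_n-\varepsilon)$ for all $n\ge m$, say. Since $\sum_n\alpha_n=\infty$,
$$e_{n+1}-\varepsilon\le(e_m-\varepsilon)\prod_{i=m}^n(1-\sigma\alpha_i)\to0.$$
As $\varepsilon$ was arbitrary, $x_n\to p$. Finally, $\|z_n-p\|\le\|x_n-p\|$ by (2.2), so $z_n\to p$. ∎

**Remark 3.2.** Theorem 3.1 contains [10, Theorem 3.1]. In the notation used there, (iii) holds with $\theta=\min\{\eta_1,1-\theta_1,\eta_N\}$. The following hypotheses of [10] are not needed:

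- $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$;
- $\lambda_n/\lambda_{n+1}\to1$;
- $\alpha_i^{n+1,j}-\alpha_i^{n,j}\to0$ for $i=1,3$;
- the separate upper bounds on $\alpha_2^{n,j}$ and $\alpha_3^{n,j}$.

As in [10], it is part of the hypothesis that the sequences lie in $C$. Such sequences exist for every $x_1\in C$ when $f(C)\subset C$ and $\alpha_n+\beta_n\le1$. Indeed, under (A1)–(A4), for every $u\in H$ and $\lambda>0$ there is $z\in C$ with $F(z,y)+\lambda^{-1}\langle y-z,z-u\rangle\ge0$ for all $y\in C$ [6, 8]; take $u=x_n-\lambda_nAx_n$. The convergence proof does not use this result.

The three special cases considered in [10] follow under the same reduced conditions.

**Corollary 3.3.** *Keep the remaining hypotheses of Theorem 3.1, including $\Omega\ne\emptyset$. Its conclusion holds in each of the following cases.*

*(a) $A=0$, and the bound $b<2\alpha$ is replaced by $b<\infty$.*

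*(b) $F=0$ and $z_n=P_C(x_n-\lambda_nAx_n)$. Here $EP$ is the solution set of the variational inequality for $A$ on $C$.*

*(c) $A=I-V$, where $V:C\to C$ satisfies $\|Vx-Vy\|^2\le\|x-y\|^2+g\|Ax-Ay\|^2$ for some $g\in[0,1)$ and all $x,y\in C$, and the bound $b<2\alpha$ is replaced by $b<1-g$.*

*Proof.* In (a), any $\alpha>b/2$ is admissible. In (b), the first line of (1.2) is the characterization of the projection. In (c), expanding $Vx-Vy=(x-y)-(Ax-Ay)$ shows that $A$ is $\frac{1-g}2$-inverse strongly monotone. ∎
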